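# The Bandwidth Sets the Worst-Case Rate of Fast Approximate Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast approximate spectral clustering replaces the data by the centroids of $k$ cells. For its $k$-means version, KASP, Yan, Huang and Jordan derived a mis-clustering rate of $k^{-2/d}$ under hypotheses on how the second eigenvector is perturbed. We determine what remains without such hypotheses. We consider Gaussian-kernel bipartitioning of a distribution on the unit ball of $\mathbb R^d$, with centroids weighted by cell mass. For $d\ge2$ and small fixed bandwidth $\sigma$, the worst-case rate of KASP over bounded densities with a positive eigengap is $k^{-\Theta(\sigma^2/d)}$, with absolute constants in the exponent. The lower bound holds for a smooth positive density with eigengap at least $0.9$. For a second distribution, which has atoms, it holds for every partition into sufficiently small cells. The cause is that the second eigenfunction can vanish to an order proportional to $\sigma^{-2}$, and to no higher order. For densities bounded above and below with a positive eigengap, changing the weights of the $k$-means centroids by factors $1+o(1)$ gives the rate $O(k^{-1/d})$ at every bandwidth.

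## 1 Introduction

Spectral clustering of a large data set is often preceded by data reduction. In the framework of Yan, Huang and Jordan [22], the data are divided into $k$ cells, the cell centroids are clustered, and each point inherits the label of its centroid. The cells come from $k$-means (KASP) or from a random projection tree (RASP). The analysis in [22] bounds the mis-clustering rate $\rho$ by a multiple of the mean squared distortion $\Delta$. This gives $\rho=O(k^{-2/d})$ for KASP, with the bandwidth and the eigengap appearing only in the constant.

That bound is conditional. Its passage from eigenvectors to labels uses hypotheses from [12] on the perturbed eigenvector itself. One would prefer a theorem that assumes only a regular distribution and a good eigengap, even at some cost in the exponent.

In this paper we find that cost, for two-way clustering of a distribution on the unit ball. When $d\ge2$ and the Gaussian bandwidth $\sigma$ is small, the best general bound has the form
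$$\rho=O\big(\Delta^{\Theta(\sigma^2)}\big).$$
Thus no power of the distortion controls the mis-clustering rate at all bandwidths. Smoothness, positivity and an eigengap of $0.9$ do not help. On an example with atoms, no choice of small cells helps either.

The examples consist of two heavy clusters and four layers of increasingly light points. Each layer determines the sign of the eigenfunction on the next. The first three layers produce a zero of order about $\sigma^{-2}$. The fourth ensures that merging points near this zero always shifts the eigenfunction in the same direction, so that errors from different cells cannot cancel.

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 states the results. Section 5 contains the perturbation analysis and the upper bound, and Section 6 the construction. Section 7 proves the lower bounds and analyzes reweighting. We conclude in Section 8. Three lemmas are proved in the Appendix.

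## 2 Spectral clustering

We work with the population version of normalized cuts, which is its large-sample limit at fixed bandwidth [20]. Let $B$ be the closed unit ball of $\mathbb R^d$, and put
$$K(x,y)=\exp\Big(-\frac{|x-y|^2}{2\sigma^2}\Big),\qquad K\nu(x)=\int K(x,y)\,\nu(dy).$$
For a finite positive measure $m$ on $B$, the operator $T_mG=K(Gm)$ is compact and positive semidefinite on $L^2(m)$. Write its eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. By the Perron–Jentzsch theorem, $\lambda_1$ is simple and has a positive eigenfunction. An eigenfunction with nonzero eigenvalue extends through its equation to a real analytic function on $\mathbb R^d$.

A data distribution $\mu$ has degree function $D=K\mu$ and Laplacian $L=I-D^{-1/2}T_\mu D^{-1/2}$. Multiplication by $\sqrt D$ preserves signs and is a unitary equivalence between $I-L$ and $T_{\mu/D}$. The *eigengap* of $\mu$ is therefore $\lambda_2-\lambda_3$ for $T_{\mu/D}$. When it is positive, we denote the second eigenfunction by $F_\mu$. The spectral bipartition consists of $\{F_\mu>0\}$ and its complement.

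We call $\mu$ *admissible* if it is the sum of a bounded density and finitely many atoms, its eigengap is positive, and $F_\mu$ is nonzero at the atoms. Every bounded density with a positive eigengap is admissible.

A *quantizer* $Q$ divides $B$ into $k$ Borel cells of positive mass and maps each cell to its $\mu$-centroid. Spectral clustering is applied to the image $\mu_Q$ of $\mu$, and $x$ is labelled by the sign of $F_{\mu_Q}(Qx)$. By KASP we mean any quantizer of minimum distortion. Centroids thus carry the masses of their cells, as in the analysis of [22, Section 7.1]. The experiments there omit these weights, and we do not treat that variant.

| Symbol | Meaning |
|---|---|
| $\Delta$ | Distortion $\int\lvert x-Qx\rvert^2\,d\mu$ |
| $h$ | Mesh: the largest diameter of a cell intersected with $\operatorname{supp}\mu$ |
| $\rho$ | $\mu$-mass on which exact and approximate labels differ, minimized over the two matchings of labels |

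Table 1: Notation.

## 3 Related Work

The closest results are the conditional upper bounds of [12, 22], which are surveyed in [19]. Their extension to distributed data [23] retains both the conditional form and the exponent $2/d$. Loukas and Vandergheynst [15] study graph coarsening and control a $k$-means objective in the spectral embedding. Recent stability theorems [2, 7] control eigenvalues and eigenspaces. The label bounds of [1] depend on how many eigenvector entries are near zero, much like margin conditions in classification [4]. We know of no earlier lower bound in which the exponent degenerates with the bandwidth.

Orders of vanishing are a classical subject for Laplace eigenfunctions [8]. Andrews and Chen [3] showed that the second eigenfunction of a nonlocal Schrödinger operator can have extra sign changes. Cancelling the low moments of a signed measure is a familiar device in lower bounds for Gaussian mixtures [21]. Our additional task is to make that measure generate the *second* eigenfunction of a probability distribution.

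The reweighting in Section 7.3 adapts existing ideas. Moment matching underlies data squashing [9], and positive cubature on scattered nodes is developed in [17].

## 4 Limits of fast spectral clustering

Our main result is the following lower bound.

**Theorem 1.** *There are absolute constants $\sigma_0,C>0$ such that for every $d\ge2$ and $\sigma\le\sigma_0$ there are admissible distributions $\mu_a,\mu_b$, with eigengap greater than $0.9$, that have the following properties.*

*(a) There is $h_0>0$ such that every quantizer of $\mu_a$ with mesh at most $h_0$ satisfies*
$$\rho\ge\Delta^{C\sigma^2}\qquad\text{and}\qquad\rho\ge k^{-C\sigma^2/d}.$$

*(b) The distribution $\mu_b$ has a $C^\infty$ density that is positive on $B$, and KASP satisfies the same two inequalities for all sufficiently large $k$.*

The exponents are sharp up to absolute constants.

**Theorem 2.** *Let $\omega=\lfloor1+26/\sigma^2\rfloor$ if $d\ge2$, and $\omega=1$ if $d=1$. For every admissible $\mu$, uniformly over quantizers as $\Delta\to0$,*
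$$\rho=O\big(\Delta^{1/(2\omega+1)}\big).$$
*In particular, KASP has $\rho=O(k^{-2/(d(2\omega+1))})$.*

The loss can be avoided by changing the weights.

**Theorem 3.** *Let $\mu$ have a positive eigengap and a density bounded above and away from zero on $B$. For every quantizer of sufficiently small mesh $h$, the centroid weights can be multiplied by factors $1+O(h^{1/2})$ so that $\rho=O(h)$. The factors are found from a linear system in the moments of $\mu$ and $\mu_Q$. For the KASP cells this gives $\rho=O(k^{-1/d})$.*

**Remarks.** i) Implied constants in Theorems 2 and 3 depend on $\mu$, $\sigma$ and $d$. ii) Theorem 1(a) covers RASP and any Lloyd iterate once the mesh is small. It also covers cells chosen with knowledge of the exact clustering. iii) The examples are finely tuned and the mislabelled region is very light. They limit general guarantees, but do not predict typical behavior at moderate $k$.

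## 5 Perturbation analysis

From now on, $c$, $C$ and $O(\cdot)$ may depend on $d$, $\sigma$ and the distribution, unless they are called absolute.

### 5.1 Perturbation of the eigenfunction

Let $\|\cdot\|_{-s}$ be the norm dual to $C^s(B)$, where $s\ge2$. By the Arzelà–Ascoli theorem, weak convergence of positive measures on $B$ implies convergence in this norm. Since $x-Qx$ has mean zero on each cell,
$$\int G\,d(\mu-\mu_Q)=\int\big[G(x)-G(Qx)-\nabla G(Qx)\cdot(x-Qx)\big]\,d\mu. \tag{1}$$
Hence $\|\mu-\mu_Q\|_{-2}\le\Delta/2$.

**Lemma 4.** *Near a distribution with positive eigengap, the eigengap is continuous in $\|\cdot\|_{-s}$. With a suitable normalization, $\mu\mapsto F_\mu$ is there the restriction of a $C^1$ map from an open subset of $C^s(B)^*$ to $C^s(B)$. Likewise, the top eigenfunction of $T_m$ depends continuously on $m$.*

*Proof.* Since $C^s(B)$ is a Banach algebra and $K$ is smooth, $m\mapsto T_m$ is a bounded linear map from $C^s(B)^*$ to the compact operators on $C^s(B)$. The map $\mu\mapsto\mu/K\mu$ is smooth where $K\mu>0$. For positive $m$, the nonzero eigenvalues of $T_m$ on $C^s(B)$ and on $L^2(m)$ agree, with multiplicities. Now apply the standard facts that isolated eigenvalues of finite multiplicity vary continuously, and that the Riesz projection of a simple eigenvalue is analytic in the operator [13]. □

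### 5.2 Mis-clustering rate via the order of vanishing

**Lemma 5.** *If $\mu$ has a positive eigengap, then $F_\mu$ vanishes to order at most $\omega$ at every point of $B$.*

The proof is in the Appendix.

*Proof of Theorem 2.* Near each point of $B$, some directional derivative of $F_\mu$ of order at most $\omega$ is bounded away from zero. If $|f^{(j)}|\ge c$ on an interval and $j\ge1$, then $\{|f|\le t\}$ has length $O(t^{1/j})$ there [6]. Fubini's theorem and compactness give $\mu\{|F_\mu|\le t\}=O(t^{1/\omega})$ for small $t$.

By (1) and Lemma 4, the inequality $F_\mu(x)F_{\mu_Q}(Qx)\le0$ implies $|F_\mu(x)|\le C(\Delta+|x-Qx|)$. For small $t\ge\Delta$, Markov's inequality therefore gives $\rho\le Ct^{1/\omega}+\Delta/t^2$. Take $t=\Delta^{\omega/(2\omega+1)}$. Comparison with a grid shows that KASP has $\Delta=O(k^{-2/d})$. □

## 6 A second eigenfunction with a zero of high order

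We choose the eigenfunction first and recover the distribution from it.

**Lemma 6.** *Let $m$ be a positive measure, and let $\psi>0$ be the top eigenfunction of $T_m$, scaled so that $\mu=\psi m$ has mass one. Then $\mu/K\mu=m/\lambda_1$. In particular, if $\lambda_2>\lambda_3$, then $F_\mu$ is the second eigenfunction of $T_m$ and the eigengap of $\mu$ is $(\lambda_2-\lambda_3)/\lambda_1$.*

*Proof.* We have $K\mu=T_m\psi=\lambda_1\psi$. □

Suppose $\nu$ is a signed atomic measure and $F=K\nu$ has the sign of $\nu$ at every atom. Then $m=\nu/F$ is positive and $T_mF=F$. We build such a $\nu$ for which $1$ is the second eigenvalue.

### 6.1 The layers

Let $S\ge10$ be an absolute constant, chosen below. Let $N$ be the largest odd integer with $5S\sigma\sqrt N\le1$. For small $\sigma_0$ we have $N\ge11$, and $N$ is within absolute factors of $\sigma^{-2}$. Until the end of Section 7.2 we divide lengths by $\sigma\sqrt N$. Then $K(x,y)=e^{-N|x-y|^2/2}$, and $B$ has radius at least $5S$.

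Put $\tau=e^{-NS^2/2}$. Write $a\lesssim b$ if $a\le e^{C'NS}b$ for an absolute $C'$ that does not depend on $S$. Write $a\approx b$ if $a\lesssim b\lesssim a$. We use this notation finitely many times, so we can fix $S$ so large that every quantity shown to be $\lesssim\tau$ is below $10^{-3}$.

Define
$$q(\zeta)=\prod_{i=1}^N\big(e^{(i-1/2)/N}-\zeta\big)=\sum_{j=0}^N(-1)^jc_j\zeta^j.$$
Then $1\le c_j\le4^N$. For $0\le j\le N$, the number $q(e^{j/N})$ has sign $(-1)^j$, and
$$e^N\ge|q(e^{j/N})|\ge\prod_{i=1}^N\frac{|i-j-\frac12|}{N}\ge\frac{j!\,(N-j)!}{(2N)^N}\ge(4e)^{-N}. \tag{2}$$

All atoms lie in the plane of the first two coordinates. Let $p_\ell=(\ell S,0)$ and $x_0=p_4$. Table 2 defines $\nu=\nu_0+\dots+\nu_4$, supported on $Y=Y_0\cup\dots\cup Y_4$.

| $\ell$ | Points $y\in Y_\ell$ | Mass $\nu_\ell(y)$ |
|---|---|---|
| 0 | $(0,\pm1)$ | $\pm1$ |
| 1 | $p_1+(j/N,(-1)^j)$ | $\tau^3(-1)^jc_j/K(p_2,y)$ |
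| 2 | $p_2+(j/N,0)$ | $\tau^5(-1)^jc_j/K(p_3,y)$ |
| 3 | $p_3+(j/N,i/N)$ | $\tau^7\big[(-1)^j\binom Nj+\theta_{ij}\big]/K(p_4,y)$ |
| 4 | $p_4+v$, for $v=(1,1),(1,-1),(\frac12,0)$ | $-\tau^8$ |

Table 2: The signed measure. The indices $i,j$ range over $0,\dots,N$.

To define $\theta_{ij}$, let $\Lambda_{ij}$ be the tensor-product Lagrange basis of the grid $Y_3$, and set
$$\theta_{ij}=-\tau^{-7}\int\Lambda_{ij}(y)K(x_0,y)\,d(\nu_0+\nu_1+\nu_2+\nu_4)(y). \tag{3}$$

**Lemma 7.** *Let $F=K\nu$.*

1. *The measure $m=\nu/F$ is positive. On $Y_\ell$ with $\ell\ge1$, we have $|F|\approx\tau^{2\ell-1}$ and $m(y)\approx\tau$.*
2. *$F$ vanishes to order at least $N$ at $x_0$.*
3. *The eigenvalues of $T_m$ satisfy $1+e^{-2N}\le\lambda_1\le1.02$, $\lambda_2=1$ and $\lambda_3\le0.01$.*
4. *If the top eigenfunction is scaled so that $\max_{Y_0}\psi=1$, then $|F|/\psi\approx1$ on $Y$.*

The proof is in the Appendix. Let $\mu_0$ be the distribution obtained from $m$ by Lemma 6. Its eigengap exceeds $0.97$, and we take $F_{\mu_0}=F$.

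### 6.2 A convex influence function

Write $x-x_0=(z,w)$ with $z\in\mathbb R^2$ and $w\in\mathbb R^{d-2}$. The next lemma, also proved in the Appendix, is the purpose of the fourth layer.

**Lemma 8.** *There are a functional $J(G)=J_0G(x_0)+J_1\cdot\nabla_zG(x_0)$ and a smooth function $\varphi$, with $\nabla^2\varphi(x_0)$ positive definite, such that the derivative of $\mu\mapsto J(F_\mu)$ at $\mu_0$ in the direction of any signed measure $\eta$ is $\int\varphi\,d\eta$.*

### 6.3 Adding a density

We now add mass around $x_0$ without destroying the zero. Let $H(z)=\operatorname{Re}(z_1+\mathrm iz_2)^{N-1}$.

**Lemma 9.** *Given a neighborhood of $\mu_0$ in $\|\cdot\|_{-2}$, there is a finite set $Y^*$ in the interior of $B$, at distance at least $1/2$ from $x_0$, with the following property. Let $b$ be a positive measure on $B$. For $y\in Y^*$, let $\chi_y$ be a probability measure supported within distance $r$ of $y$. If $b(B)$ and $r$ are small enough, the neighborhood contains a distribution*
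$$\mu=\hat\psi\Big(b+\sum_{y\in Y^*}\frac{a_y}{\hat F}\,\chi_y\Big). \tag{4}$$
*Here $\hat\psi$ is smooth and lies between positive constants independent of $b$ and $\chi_y$. The function $\hat F$ is a multiple of $F_\mu$, and $a_y\hat F>0$ on $\operatorname{supp}\chi_y$. For some $\varepsilon>0$,*
$$\hat F(x)=\varepsilon K(x_0,x)H(z)+O\big(|z|^N+|w|^{dN}\big). \tag{5}$$

*Proof.* Let $\operatorname{jet}(G)$ be the part of the Taylor series of $G/K(x_0,\cdot)$ at $x_0$ made up of the monomials $z^\alpha w^\beta$ with $|\alpha|<N$ and $|\beta|<dN$. Since $F(z,w)=e^{-N|w|^2/2}F(z,0)$, we have $\operatorname{jet}(F)=0$.

Choose a finite subset $W$ of the unit ball of $\mathbb R^{d-2}$ on which no nonzero polynomial of degree below $dN$ vanishes identically. If $d=2$, it is a single point. Put $Y'=Y_3\times W$ and $Y^*=Y\cup Y'$. We have
$$K(x,y)/K(x_0,x)=K(x_0,y)\,e^{N(x-x_0)\cdot(y-x_0)}.$$
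No nonzero combination of our monomials vanishes on all of $Y'$. Hence the jets of $K(\cdot,y)$, $y\in Y'$, span the space of jets.

Let $\nu'$ give mass $(-1)^j\binom Nj/K(x_0,y)$ to each $y\in Y'$ with first coordinate $3S+j/N$. These masses have the signs of $F$. Also $\operatorname{jet}(K\nu')=0$, because an $N$th difference annihilates polynomials of degree below $N$. Add to $\nu$ a small positive multiple of $\nu'$. Then add a much smaller measure on $Y'$ that changes the jet to $\varepsilon H$. The result $\nu^*$ has support $Y^*$, and $m^*=\nu^*/K\nu^*$ is positive and as close to $m$ as we wish.

For $a\in\mathbb R^{Y^*}$, put
$$F_a=(I-T_b)^{-1}K\Big(\sum_y a_y\chi_y\Big).$$
As $b(B)+r\to0$, this linear map converges to $a\mapsto\sum_y a_yK(\cdot,y)$ in every $C^s$ norm. The limiting map is onto at the level of jets. We can therefore choose $a\to\nu^*$ with $\operatorname{jet}(F_a)=\varepsilon H$. Set $\hat F=F_a$, which gives (5).

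For small $b(B)+r$, the measure $\hat m=b+\sum_y a_y\chi_y/\hat F$ is positive, is weakly close to $m^*$, and satisfies $T_{\hat m}\hat F=\hat F$. Its third eigenvalue is below $1$ and $\hat F$ changes sign, so $\hat F$ is its second eigenfunction. Apply Lemmas 6 and 4, with $\hat\psi$ the top eigenfunction of $T_{\hat m}$. □

## 7 Analysis of KASP and other quantizers

### 7.1 From the eigenfunction to the labels

**Lemma 10.** *Suppose $F_\mu$ is a nonzero multiple of a function satisfying (5), and $\mu$ has a density bounded away from zero near $x_0$. Fix $C_0$. Let a function $E$ and a measurable map $Q:B\to B$ satisfy*
$$\|E\|_{C^2}\le C_0\delta,\qquad|J(E)|\ge\delta/C_0,\qquad\int|x-Qx|^2d\mu\le\delta.$$
*For small $\delta>0$, the sign labels of $F_\mu$ and $(F_\mu+E)\circ Q$ differ on mass at least $\delta^{3/(N-3)}$, under either matching.*

*Proof.* Put $r=\delta^{1/(N-3)}$ and $V=\{|z|\le r,\ |w|\le r^{1/d}\}$. The volume of $V$ is $cr^{3-2/d}$. By (5), on $V$ the function $F_\mu$ is a fixed multiple of $r^{N-1}(H(z/r)+o(1))$. Up to a global sign, it therefore has the sign of $H$ on all but a fraction $o(1)$ of $V$.

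The set where $|x-Qx|>r^2$ has mass at most $\delta/r^4=r^{N-7}\le r^4$, so it too occupies a fraction $o(1)$ of $V$. At the other points of $V$ we have $F_\mu(Qx)=O(r^{N-1})=O(\delta r^2)$. Hence
$$(F_\mu+E)(Qx)=E(0,w)+\nabla_zE(0,w)\cdot z+O(\delta r^2). \tag{6}$$

For small $r$, the hypotheses give $|E(0,w)|+|\nabla_zE(0,w)|\ge c\delta$ throughout $V$. If the gradient has norm at least $c\delta/2$, the affine part of (6) determines the sign outside a strip of width $O(r^2)$. Otherwise it determines the sign on the whole disc $|z|\le r$.

A nonzero affine function has constant sign on some open half-disc. Since $N-1$ is even, $H$ takes each sign on exactly half of every half-disc. Under either matching, the labels thus differ on a fraction at least $1/4-o(1)$ of $V$. This set has mass at least $r^3$ for small $r$. □

We also need a known property of optimal quantizers [11], whose short proof we include.

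**Lemma 11.** *For a density bounded above and away from zero on $B$, KASP has mesh $O(k^{-1/d})$.*

*Proof.* By packing, more than half of the centroids have another centroid within distance $Ck^{-1/d}$. One of these has a cell of mass at most $3/k$. Delete it and send its cell to the neighbor. This raises the distortion by $O(k^{-1-2/d})$. If some point of $B$ is at distance at least $R$ from every centroid, inserting a center there lowers the distortion by at least $cR^{d+2}$. Optimality gives $R=O(k^{-1/d})$. Since optimal cells may be taken to be Voronoi cells, the claim follows. □

### 7.2 Proof of the lower bound

By Lemma 8 there is a closed ball $U$ about $x_0$, of radius below $1/4$, on which $\nabla^2\varphi\succeq2c_1I$ for some $c_1>0$. Fix a small $\varepsilon_0\le c_1/2$. By Lemma 4 there is an open convex neighborhood $\mathcal N$ of $\mu_0$ on which the eigengap exceeds $0.9$, the map $\mu\mapsto F_\mu$ is Lipschitz into $C^2$, and
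$$\Big|J(F_{\mu'}-F_\mu)-\int\varphi\,d(\mu'-\mu)\Big|\le\varepsilon_0\|\mu'-\mu\|_{-2}. \tag{7}$$

Take $\mu\in\mathcal N$ from Lemma 9, where $b$ has a density bounded away from zero on $U$. For a quantizer $Q$, let $\Delta_U$ be the distortion contributed by the points with both $x\in U$ and $Qx\in U$. By (1),
$$\int\varphi\,d(\mu-\mu_Q)\ge c_1\Delta_U-\|\varphi\|_{C^2}(\Delta-\Delta_U).$$
There is thus an $\varepsilon_1>0$, depending only on $\varphi$ and $c_1$, such that the right side is at least $c_1\Delta/2$ whenever
$$\Delta_U\ge(1-\varepsilon_1)\Delta. \tag{8}$$

Suppose (8) holds and $\Delta$ is small. Then $\mu_Q\in\mathcal N$, and $E=F_{\mu_Q}-F_\mu$ satisfies $\|E\|_{C^2}=O(\Delta)$. By (7), $|J(E)|\ge c_1\Delta/4$. Lemma 10 gives
$$\rho\ge\Delta^{3/(N-3)}.$$
Returning to the original scale multiplies $\Delta$ by $\sigma^2N<1$, which preserves this inequality.

Moreover, $k$ balls of radius $ck^{-1/d}$ cover at most half of $U$. Hence $\Delta\ge ck^{-2/d}$. Small $\Delta$ therefore forces large $k$, and then $\Delta\ge k^{-3/d}$. Since $1/(N-3)$ is at most an absolute multiple of $\sigma^2$, both inequalities of Theorem 1 follow. It remains to arrange (8).

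*Proof of Theorem 1(a).* Take $\chi_y$ to be the point mass at $y$, and $b$ a small multiple of Lebesgue measure on $U$. The resulting $\mu_a$ is admissible and has support $Y^*\cup U$. When the mesh is small, each cell meets the support either in a single atom or in a subset of $U$. Thus $\Delta_U=\Delta\le h^2$. □

*Proof of Theorem 1(b).* We use Zador's theorem [10, 25]. For a bounded, compactly supported $f\ge0$, the least distortion attainable with $k$ points is asymptotic to $Z_d\|f\|_pk^{-2/d}$, where $p=d/(d+2)$ and $Z_d>0$.

Let $U'$ be the ball concentric with $U$ of half the radius. Suppose $\mu$ has a smooth positive density $f$. By Lemma 11, KASP maps $U'$ into $U$ for large $k$. Then $\Delta_U$ is at least the optimal $k$-point distortion of $f\mathbf 1_{U'}$, so
$$\liminf_{k\to\infty}\frac{\Delta_U}{\Delta}\ge\frac{\|f\mathbf 1_{U'}\|_p}{\|f\|_p}. \tag{9}$$

We make three choices in order. First choose a smooth $b_0>0$ on $B$ for which $\int_{B\setminus U'}b_0^p\big/\int_{U'}b_0^p$ is very small. Next let $b$ be a sufficiently small multiple of $b_0\,dx$. Finally let the $\chi_y$ be smooth bumps of very small radius $r$. Hölder's inequality gives $\int\chi_y^p=O(r^{d(1-p)})$, which tends to zero.

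The density (4) is smooth and positive. The factor $\hat\psi$ is uniformly bounded above and below, the factors $a_y/\hat F$ stay bounded on the bumps, and $t\mapsto t^p$ is subadditive. So these choices make the right side of (9) exceed $1-\varepsilon_1$, and (8) holds for all large $k$. □

The same example limits data reduction by sampling. At fixed bandwidth, eigenfunctions can be estimated from $n$ observations at rate $n^{-1/2}$ [20]. The partition can be much harder to estimate.

**Corollary 12.** *For $d\ge2$ and $\sigma\le\sigma_0$, there is a line segment of smooth positive densities, with eigengaps greater than $0.9$, on which every estimator of the spectral bipartition from $n$ i.i.d. observations has worst-case expected mis-clustering rate at least $n^{-C\sigma^2}$ for large $n$. The constant $C$ is absolute.*

*Proof.* Since $\varphi$ is not constant, there is a smooth signed density $\eta$ of total mass zero with $\int\varphi\,d\eta\ne0$. Choose $\varepsilon_0$ above so that $\varepsilon_0\|\eta\|_{-2}\le\frac12|\int\varphi\,d\eta|$. Consider $\mu_b+t\eta$ for small $t\ge0$. By (7) and Lemma 10 with $Q$ the identity, the partitions at $0$ and $t$ differ on mass at least $t^{3/(N-3)}$.

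The two densities are within a factor of two of each other, and their $\chi^2$ divergence is $O(t^2)$. For $t=c/\sqrt n$, the laws of the samples are therefore within total variation $1/2$. Le Cam's two-point argument gives risk at least $c\,t^{3/(N-3)}$. □

### 7.3 Performance analysis for reweighted KASP

*Proof of Theorem 3.* Let $M=\lfloor h^{-1/(2d+4)}\rfloor$. A polynomial $P$ of degree at most $M$ satisfies $\|\nabla P\|_\infty\le M^2\|P\|_\infty$ on the unit ball [14]. It stays above half its maximum modulus on a set of volume $cM^{-2d}$, so $\|P\|_\infty\le CM^d\|P\|_{L^2(\mu)}$. For two such polynomials, (1) gives
$$\Big|\int PP'\,d(\mu-\mu_Q)\Big|\le Ch^2M^{2d+4}\|P\|_{L^2(\mu)}\|P'\|_{L^2(\mu)}\le Ch\|P\|_{L^2(\mu)}\|P'\|_{L^2(\mu)}.$$

For small $h$ there is consequently a unique polynomial $R$ of degree at most $M$ such that
$$\int PR\,d\mu_Q=\int P\,d(\mu-\mu_Q)\qquad\text{whenever }\deg P\le M.$$
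It satisfies $\|R\|_{L^2(\mu)}=O(h)$, and hence $\|R\|_\infty=O(h^{1/2})$. So $\mu'=(1+R)\mu_Q$ is a probability measure with the same moments as $\mu$ up to degree $M$.

By Jackson's theorem [5], the unit ball of $C^s(B)$ is uniformly approximated to within $O(M^{-s})$ by polynomials of degree $M$. Thus $\|\mu'-\mu\|_{-s}=O(M^{-s})$ for every $s$. Lemma 4 gives $\|F_{\mu'}-F_\mu\|_\infty=O(h^A)$ for every $A$.

Let $Z$ be the zero set of the nonzero analytic function $F_\mu$. We use two standard facts. First, $|F_\mu|\ge c\operatorname{dist}(\cdot,Z)^{A_0}$ on $B$ for some $A_0$ [16]. Second, the points of $B$ within $2h$ of $Z$ have volume $O(h)$ [24]. At any other point $x$, the value $F_\mu(Qx)$ has the sign of $F_\mu(x)$ and modulus at least $ch^{A_0}$. Taking $A>A_0$ shows that $x$ is labelled correctly. Lemma 11 gives the statement for KASP. □

## 8 Conclusion

For Gaussian-kernel bipartitioning on the unit ball, with $d\ge2$ and small $\sigma$, the worst-case exponent of mass-weighted KASP over admissible distributions has order $\sigma^2/d$. An exponent independent of the bandwidth requires either an assumption beyond smoothness, positivity and an eigengap, or a change to the method. For densities bounded above and below, reweighting the centroids is enough.

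We have not matched the absolute constants in the exponent. We also do not know whether Theorem 1(a) can hold without atoms, or whether the exponent still degenerates when the ratio of the largest to the smallest density is bounded independently of $\sigma$. Multiway methods such as [18] are another natural case to study.

## 9 Appendix

### 9.1 Proof of Lemma 5

Suppose $F_\mu$ vanishes to order $r\ge1$ at $x_0\in B$. Use the variable $a=y-x_0$, so that $|a|\le2$. Let $\pi$ be the probability measure proportional to $K(x_0,\cdot)^2\mu/D$. Dividing by $K(x_0,\cdot)$ identifies $T_{\mu/D}$, up to a scalar, with the operator on $L^2(\pi)$ whose kernel is $e^{a\cdot a'/\sigma^2}$. Let $\lambda$ be its second eigenvalue and $G\propto F_\mu/K(x_0,\cdot)$ its unit second eigenfunction.

Differentiating the eigenvalue equation at $a=0$ gives $\int a^{\otimes j}G\,d\pi=0$ for $j<r$. Expanding the kernel then gives
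$$\lambda=\sum_{j\ge r}\frac1{j!\,\sigma^{2j}}\Big|\int a^{\otimes j}G\,d\pi\Big|^2. \tag{10}$$

Let $\bar a$ be the mean of $\pi$. Let $v>0$ be the largest eigenvalue of its covariance matrix, with unit eigenvector $e$. For any tensor-valued function $\Theta$, the Cauchy–Schwarz inequality applied to each coordinate of $\Theta$ gives
$$\Big|\int(a-\bar a)\otimes\Theta\,G\,d\pi\Big|^2\le v\int|\Theta|^2G^2\,d\pi.$$
We have $\int G\,d\pi=0$ and
$$a^{\otimes j}-\bar a^{\otimes j}=\sum_{i=1}^j\bar a^{\otimes(i-1)}\otimes(a-\bar a)\otimes a^{\otimes(j-i)}.$$
It follows that $|\int a^{\otimes j}G\,d\pi|\le j2^{j-1}\sqrt v$. With $t=4/\sigma^2$, equation (10) yields $\lambda\le\frac v4\sum_{j\ge r}j^2t^j/j!$.

On the other hand, our operator dominates, in the semidefinite order, the rank-two operator with kernel $1+(e\cdot a)(e\cdot a')/\sigma^2$. The two eigenvalues of the latter have product $vt/4$ and sum at most $1+t$. Thus $\lambda\ge vt/(4(1+t))$. Comparing the two bounds and using $j\le2^{j-1}$, we get
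$$1\le(1+t)\sum_{i\ge r-1}\frac{(2t)^i}{i!}\le\exp\big(t-(r-1)+2\mathrm et\big).$$
Hence $r\le1+(1+2\mathrm e)t\le1+26/\sigma^2$.

For $d=1$ we use the classical total positivity argument of Gantmacher and Krein. The second exterior power of $T_{\mu/D}$ has kernel $K(x,y)K(x',y')-K(x,y')K(x',y)$, which is positive for $x<x'$ and $y<y'$. Its top eigenfunction is $\psi(x)F_\mu(x')-\psi(x')F_\mu(x)$, where $\psi$ is the top eigenfunction of $T_{\mu/D}$. By the Perron–Jentzsch theorem this has constant sign on $x<x'$, so $F_\mu/\psi$ is strictly monotone. Thus $aG$ has one strict sign for $a\ne0$. This gives $\int aG\,d\pi\ne0$, and so $r=1$. □

### 9.2 Proof of Lemma 7

For $x$ within distance $2$ of $p_{\ell'}$ and $y\in Y_\ell$, we have $K(x,y)\approx\tau^{(\ell-\ell')^2}$. The number of atoms is $\lesssim1$. For $\ell\ne3$, Table 2 gives $|\nu_\ell(y)|\approx\tau^{2\ell}$.

On $Y$, each one-dimensional factor of $\Lambda_{ij}$ has modulus at most
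$$\max_j\frac{(5SN)^N}{j!\,(N-j)!}\le(10eS)^N\lesssim1.$$
For $\ell=0,1,2,4$, the exponent $2\ell+(4-\ell)^2$ equals $16,11,8,8$. Hence (3) gives $|\theta_{ij}|\lesssim\tau$. The masses of $\nu_3$ therefore have signs $(-1)^j$ and moduli $\approx\tau^6$.

**Part 1.** The contribution of layer $\ell$ to $F$ on $Y_{\ell'}$ has modulus
$$\lesssim\tau^{2\ell+(\ell-\ell')^2}=\tau^{2\ell'-1+(\ell-\ell'+1)^2}. \tag{11}$$
For $\ell'\ge1$, it thus suffices to show that the contribution of layer $\ell'-1$ has the required sign and has modulus $\approx\tau^{2\ell'-1}$.

At a point $x\in Y_1$ with second coordinate $\pm1$, we have $K\nu_0(x)=\pm(1-e^{-2N})K(x,(0,\pm1))$, as required.

For $y=(\ell S+j/N,y_2)$ and $x=p_{\ell+1}+(t,t')$ with $|t|,|t'|\le1$,
$$\frac{K(x,y)}{K(p_{\ell+1},y)}=\Gamma\,e^{jt+Nt'y_2},\qquad\Gamma=e^{-N(t^2+t'^2)/2-NSt}\approx1.$$
If $\ell\in\{1,2\}$, $y\in Y_\ell$ and $x\in Y_{\ell+1}$, then $t'y_2=0$. So $K\nu_\ell(x)=\tau^{2\ell+1}\Gamma q(e^t)$, and (2) applies. For $x\in Y_4$,
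$$K\nu_3(x)=\tau^7\Gamma\Big[(1-e^t)^N\sum_{i=0}^Ne^{it'}+\sum_{i,j}\theta_{ij}e^{jt+it'}\Big].$$
Here $t\in\{\frac12,1\}$ and $N$ is odd, so the bracket is negative and has modulus $\approx1$.

Finally, on $Y_0$ the function $F$ differs from $\pm(1-e^{-2N})$ by $\lesssim\tau^3$. This proves Part 1. It also shows that the two masses of $m$ on $Y_0$ are within $0.002$ of $1$.

**Part 2.** Let $P$ be a polynomial of degree below $N$. By (3) and Lagrange interpolation,
$$\int P(y)K(x_0,y)\,d\nu=\tau^7\sum_{i,j}(-1)^j\binom NjP\big(p_3+(j/N,i/N)\big)=0.$$
Every derivative of $F$ at $x_0$ of order below $N$ is an integral of this form.

**Part 3.** Choose unit vectors $e_y$ with Gram matrix $(K(y,y'))$. The nonzero spectrum of $T_m$ is that of $\sum_ym(y)e_ye_y^T$. The two terms from $Y_0$ form a rank-two matrix with both eigenvalues within $0.01$ of $1$. The remaining terms have total norm $\lesssim\tau$. Hence $\lambda_1\le1.02$ and $\lambda_3\le0.01$. Since $T_mF=F$ and $F$ changes sign, $\lambda_2=1$.

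Testing with $|F|$ gives
$$\lambda_1\ge\frac{\iint K\,d|\nu|\,d|\nu|}{\iint K\,d\nu\,d\nu}.$$
The denominator equals $\int F\,d\nu\le3$. The two atoms of $Y_0$ make the numerator exceed it by at least $4e^{-2N}$.

**Part 4.** Put $R=\psi/|F|$. The eigenvalue equation reads
$$\lambda_1R(x)=\sum_{y\in Y}\frac{K(x,y)|\nu(y)|}{|F(x)|}R(y).$$
The affinity between the two points of $Y_0$ is $e^{-2N}$, so $R\approx1$ on $Y_0$. For $x\in Y_\ell$ with $\ell\ge1$, the coefficients from $Y_{\ell-1}$ sum to $\approx1$, and by (11) the others sum to $\lesssim\tau$. Induction over the four layers gives $R\gtrsim1$ and $\max_YR\lesssim1+\tau\max_YR$. The last term can be absorbed, so $R\approx1$. □

### 9.3 Proof of Lemma 8

Inner products and norms are those of $L^2(m)$. Put $\kappa(y)=J(K(\cdot,y))$. As $J$ varies, $\kappa$ ranges over the functions $P(y)K(x_0,y)$ with $P$ affine in the first two coordinates.

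We have $\langle\kappa,F\rangle=J(T_mF)=J(F)=0$. By Lemma 7(3), there is a function $\gamma\perp F$ with
$$\gamma=\kappa+T_m\gamma,\qquad\|\gamma\|\le e^{2N}\|\kappa\|.$$
The equation extends $\gamma$ smoothly to $B$.

**The derivative.** Let $\mu_t=\psi m+t\eta$ and $m_t=\lambda_1\mu_t/K\mu_t$. Then $m_0=m$ and
$$\dot m=\frac\eta\psi-\frac{K\eta}{\lambda_1\psi}\,m.$$
Differentiating the eigenvalue equation at $t=0$ gives
$$\dot\lambda_2F+\dot F=T_m\dot F+K(F\dot m).$$
Applying $J$, we get $J(\dot F)=\langle\kappa,\dot F\rangle+\int\kappa F\,d\dot m$. Pairing with $\gamma$ instead, we get $\langle\kappa,\dot F\rangle=\int(T_m\gamma)F\,d\dot m$. Hence $J(\dot F)=\int\gamma F\,d\dot m=\int\varphi\,d\eta$, where $u=F/\psi$ and
$$\varphi(x)=\gamma(x)u(x)-\frac1{\lambda_1}\sum_{y\in Y}K(x,y)\gamma(y)u(y)m(y). \tag{12}$$
Rescaling $\psi$ multiplies $\varphi$ by a positive constant. In checking convexity we may therefore use the scaling of Lemma 7(4), so that $|u|\approx1$ on $Y$.

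**The choice of $J$.** Assign the numbers $\xi_v=1,1,-3$ to $v=(1,1),(1,-1),(\frac12,0)$, respectively. These three points are not collinear. We can thus choose $P$ so that, at each $y=x_0+v\in Y_4$,
$$\lambda_1^{-1}K(x_0,y)\kappa(y)u(y)m(y)=-\tau\xi_v.$$
Then $|P|\lesssim1$ on $Y_4$, and hence on $Y$.

By Lemma 7(1), $\|K(x,\cdot)\|^2\lesssim\tau$ for $x\in Y_4\cup\{x_0\}$. Thus $\|\gamma\|\lesssim\tau^{1/2}$, and the Cauchy–Schwarz inequality gives $|\gamma-\kappa|=|T_m\gamma|\lesssim\tau$ on $Y_4$.

**The Hessian.** The first term of (12) has zero Hessian at $x_0$, by Lemma 7(2). For $y=x_0+v$,
$$\nabla_x^2K(x_0,y)=K(x_0,y)\,(N^2vv^T-NI).$$
The atoms outside $Y_4$ therefore contribute a matrix of norm
$$\lesssim\|K(x_0,\cdot)\mathbf 1_{Y\setminus Y_4}\|\,\|\gamma\|\lesssim\tau^{3/2}\tau^{1/2}=\tau^2.$$
Replacing $\gamma$ by $\kappa$ on $Y_4$ also changes the Hessian by $\lesssim\tau^2$. Up to these errors,
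$$\nabla^2\varphi(x_0)=\tau\sum_v\xi_v(N^2vv^T-NI)=\tau\Big[N^2\operatorname{diag}\big(\tfrac54,2,0,\dots,0\big)+NI\Big].$$
The smallest eigenvalue of this matrix is at least $\tau N$, which exceeds the errors. Hence $\nabla^2\varphi(x_0)$ is positive definite. □
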